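# Networked Bandits with Anomalies That Rewire the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked bandit algorithms share information along the edges of a user graph, so they must trust those edges. An anomalous account can do more than misreport its preferences: it can link itself to as many users as it likes. Guarantees based on Laplacian energy or edge cuts can then lose all benefit from the network because of one account.

We give a polynomial-time algorithm that withstands such attacks on every graph. Suppose that $k$ unknown users report arbitrary rewards and add arbitrarily many edges of arbitrary weight. The regret of the normal users is then $\tilde O(\sqrt{k+1}\,R_0+dk\sqrt T)$, where $R_0$ is the bound for the network with the anomalies removed. For $c$ homogeneous communities it is $\tilde O(d\sqrt{(c+k^2)T})$, which is optimal up to logarithms when $k\le\sqrt c$. The same algorithm tolerates an unlimited number of fake accounts and links, provided that few of these accounts touch normal users. We assume nothing about degrees, expansion or context diversity.

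## I. Introduction

Contextual bandits model a recommender that learns from its own recommendations. With $n$ unrelated users, $d$ features and $T$ rounds, the regret is of order $d\sqrt{nT}$. If neighbors in a social graph have similar preferences, $n$ can be replaced by a much smaller effective dimension.

Cheng and Maghsudi [1] introduced networked bandits with anomalies. In their model, a few users deviate from the preferences predicted by the network, while the network itself is correct. They leave open the effect of anomalies at highly connected nodes, and of bots that change the influence structure.

We treat these two questions together. One account linked to two communities can make them look like a single community. Deleting high-degree nodes is no remedy, since a genuine hub may be the only link among its followers. Testing users individually fails when each user is seen only a few times, and an anomaly that merely adds edges need never be seen at all. Trying every set of $k$ suspects takes time of order $n^k$.

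Our contributions are as follows.

- We formulate networked bandits in which the anomalies control both their rewards and their edges.
- We propose the Landmark Forest algorithm (LaFo). It finds the nodes through which much information flows, deletes most of them at random, and pools data along random spanning forests rooted at the rest.
- We prove a regret bound that is independent of the anomalies' degrees and edge weights. A second bound depends on the anomalies only through the number that have a normal neighbor. To our knowledge, these are the first such polynomial-time guarantees on general graphs.
- We show that the first bound is optimal up to logarithms for homogeneous communities, if $k\le\sqrt c$ or if each community touches polylogarithmically many anomalies.

Section II reviews related work and Section III states the problem. Section IV presents LaFo, Section V analyzes it, and Section VI concludes. Proofs are in the Appendix.

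## II. Related Work

Reference [2] introduces Laplacian regularization across users, which [3], [4] develop further. These methods trust the graph. Another line of work linearizes a random spanning tree [5] and runs specialists on intervals of the resulting list [6], also with bandit feedback [7], [8]. Its bounds depend on a resistance-weighted *edge* cut, which one node can raise to order $n$. We use this linearization, and our bound $\Psi_3$ below is a spectral analogue of those results. The bounds $\Psi_1$ and $\Psi_2$ count *nodes* and need a different construction.

Several papers study dishonest users. The regret in [9] grows linearly with the total corruption, and [10] assumes that all normal agents share one parameter. Sybil defenses such as [11] need fast mixing and few attack edges. Reference [12] finds inserted vertices by querying whether nodes are corrupted, with guarantees that depend on vertex expansion. We have no such queries.

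Our tools have the following origins.

- Random vertex deletion is used for fault-tolerant spanners [13].
- Our masks adapt the depth-first-search analysis of vertex failures in [14].
- Landmarks are selected by iterative reweighting [15].
- Random forests are linked to Laplacian smoothing in [16], [17].
- We aggregate Vovk–Azoury–Warmuth forecasts [18], using specialists [19] and defensive forecasting [20].
- The reduction from bandits to offline regression follows [21], [22]. We include a proof because our predictor is nonlinear and accurate only on normal users.

## III. Problem Formulation

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The symbol $\tilde O$ hides powers of $\log(nT)$. Table I lists the attack parameters.

The learner knows an undirected graph $\mathcal G$ on the users $[n]$, with weights $w_{ij}\ge0$. The users are split into a nonempty normal set $\mathcal H$ and an anomalous set $\tilde{\mathcal U}$, both unknown. Edges with an anomalous endpoint are arbitrary. The graph and the split are fixed before learning starts.

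The *normal graph* is the subgraph induced by $\mathcal H$. An *attack edge* joins a normal user to an anomaly, and a *gateway* is an anomaly with a normal neighbor.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $k$ | Number of anomalies |
| $g$ | Number of gateways |
| $c$ | Number of components of the normal graph |
| $\kappa$ | One plus the largest number of anomalies adjacent to one such component |
| $\Phi$ | Sum over attack edges of weight times effective resistance in $\mathcal G$ |

Note that $\kappa\le g+1\le k+1$, and that $\Phi$ is at most the number of attack edges.

In round $t$, a user $u_t$ arrives with a finite set $\mathcal A_t$ of arms in the unit ball of $\mathbb R^d$. The learner selects $x_t\in\mathcal A_t$ and observes $r_t\in[-1,1]$.

**Assumption 1 (Arrivals).** Each pair $(u_t,\mathcal A_t)$ is drawn from one unknown distribution, independently of the past. We write $\pi_i=\mathbb P(u_t=i)$.

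**Assumption 2 (Rewards).** Each $i\in\mathcal H$ has an unknown vector $\theta_i$ with $\|\theta_i\|\le1$. If $u_t\in\mathcal H$, then $r_t$ has mean $f_t=x_t^\top\theta_{u_t}$ given the past and $(u_t,\mathcal A_t,x_t)$. Otherwise $r_t$ may depend arbitrarily on this information.

The regret is
$$R(T)=\mathbb E\sum_{t\le T:\,u_t\in\mathcal H}\ \max_{x\in\mathcal A_t}(x-x_t)^\top\theta_{u_t}.$$

Let $L$ be the Laplacian of the normal graph and let $\lambda>0$. Define the energy and the effective dimension by
$$\mathcal E=\sum_{\{i,j\}\subseteq\mathcal H}w_{ij}\|\theta_i-\theta_j\|^2,\qquad \rho=\operatorname{tr}\big[(Q+\lambda L)^{-1}Q\big],\tag{1}$$
where $Q=\operatorname{diag}(T\pi_i+1/n)_{i\in\mathcal H}$. Neither quantity involves the anomalies' edges. We have $c\le\rho\le|\mathcal H|$, and $\rho\to c$ as $\lambda\to\infty$.

**Remark 1.** The vectors $\theta_i$ are arbitrary, and $\mathcal E$ measures their smoothness as in [2]. For example, the preferences $\Theta W$ of [1], with influence matrix $W=(I+L)^{-1}$, have $\mathcal E\le\|\Theta\|_F^2/4$.

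## IV. Algorithm

The core of LaFo is a regression procedure. It receives a design $(u_t,x_t)_{t\le N}$ in advance, where $N\ge2$ is a power of two, and predicts each $r_t$ from the earlier rewards.

**Walks.** Given a set $\mathcal R\subseteq[N]$ of *active* rounds, let $\nu_i$ count those of user $i$. Put
$$\nu=|\mathcal R|,\qquad \mu_i=\nu_i+1/n,\qquad q_i=\mu_i/\lambda.$$
A walk at $i$ dies or proposes a move to $j$, with probabilities proportional to $q_i$ and $w_{ij}$. The walk on an induced subgraph refuses the moves that leave that subgraph.

Given a set $\mathcal Z$ of *landmarks* and an integer $K$, a *probe* is a walk that refuses every move to a landmark but records that landmark. It stops when it dies or has recorded $K$ distinct landmarks. A probe started at a landmark records it and stops. The non-landmarks that a probe occupies are *visited*.

**Forests.** For $\mathcal Y\subseteq\mathcal Z$, sample the forest $F(\mathcal Z,\mathcal Y)$ as follows. Delete $\mathcal Z\setminus\mathcal Y$, and join each remaining user $i$ to a new ground vertex with weight $q_i$. Merge $\mathcal Y$ with the ground, keeping parallel edges. Draw a spanning tree with probability proportional to the product of its weights. Undoing the merger and removing the ground leaves a forest. Each tree is rooted at a landmark in $\mathcal Y$ or at the endpoint of a ground edge.

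**Layouts.** A *layout* is a list of users split into consecutive *groups*, together with a set of active rounds. The layout of $F(\mathcal Z,\mathcal Y)$ lists only the landmark-rooted trees, each in preorder and each as one group. The *base layout* has $\mathcal R=[N]$ and lists all of $F(\emptyset,\emptyset)$ in preorder, as a single group. Every interval of a list is a disjoint union of $O(\log 2n)$ dyadic intervals.

**Masks.** Fix a depth-first-search forest of $\mathcal G$. There are two kinds of *masks*.

1. Any interval of its preorder, including the set of all users.
2. For a user $v$, a run of consecutive children of $v$, and a segment of the path above $v$: the union of those subtrees in the run that have an edge to the segment.

There are polynomially many masks.

**Predictors.** A *predictor* is a layout, a dyadic interval $I$ of it, and a mask. Its *cells* are the intersections of $I$ with the groups. It is *awake* at $t$ if $t$ is active and $u_t$ lies in both $I$ and the mask. With sums over the active rounds of the cell of $u_t$, regardless of the mask, define
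$$A_t=I_d+\sum_{s\le t}x_sx_s^\top,\qquad h_t=x_t^\top A_t^{-1}x_t,\qquad y_t=x_t^\top A_t^{-1}\sum_{s<t}x_sr_s.\tag{2}$$
The *leverage* $h_t$ does not depend on rewards. The predictor announces the interval $C_t$ with endpoints $y_t\pm\beta\sqrt{h_t}$ clipped to $[-1,1]$, where $\beta=2+\sqrt{2\ln N}$.

> **Algorithm 1: Landmark forest regression**
>
> 1. Set $D=d\ln(1+N)$ and $m=\lceil6\ln N\rceil$. Create the base layout.
> 2. For every $K\in\{1,2,4,\dots\}$ below $2n$ and every $\epsilon\in\{\frac12,\frac14,\dots,\frac1N\}$, set $M=6mD/\epsilon$ and $\mathcal R=[N]$. Run the following *stage* $\log_2N$ times, stopping if $\mathcal R$ is empty.
>    - **(a) Landmarks.** Give every user score 1. Repeat $\nu$ times: let $p$ be the normalized scores; make each $v$ a landmark independently with probability $1-\exp(-(\mu_v+\nu p_v)/M)$; run a probe from the user of a uniform active round; double the scores of the visited users. Let $\mathcal Z$ be one of these $\nu$ landmark sets, chosen uniformly.
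>    - **(b) Forests.** Independently $Km$ times, form $\mathcal Y$ by keeping each member of $\mathcal Z$ with probability $1/K$. Create the layout of $F(\mathcal Z,\mathcal Y)$ with active set $\mathcal R$.
>    - **(c) Retirement.** Keep a round in $\mathcal R$ only if, in one of these layouts, its leverage within its whole group exceeds $\epsilon$.
> 3. Give every predictor $e$ wealth $W_e=1$. For $t=1,\dots,N$:
>    - Let $s_{t,e}(y)$ be the point of $C_{t,e}$ nearest to $y$, minus $y$. Set it to zero if $e$ is asleep.
>    - Predict a root $\hat f_t\in[-1,1]$ of $\sum_eW_es_{t,e}(y)$.
>    - Observe $r_t$ and multiply each $W_e$ by $1+s_{t,e}(\hat f_t)(r_t-\hat f_t)/8$.

The root exists because the sum is continuous, nonnegative at $-1$ and nonpositive at $1$.

Step (a) ensures that an anomaly is either a landmark or visited by few probes. Step (b) often deletes the anomalous landmarks that a user meets while keeping a normal one. Step (c) passes users in small groups to a stage with fewer landmarks. A predictor may span many groups, so the cost of selecting it is paid only once for all of them.

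LaFo runs in epochs of lengths $N_j=2^j$, $j\ge1$.

> **Algorithm 2: LaFo**, with parameters $\lambda,\gamma>0$
>
> 1. At the end of epoch $j$, draw a uniform $J\in[N_j]$ and a random seed for Algorithm 1. Define $\varphi_j(u,x)$ as the $J$-th prediction of Algorithm 1 on the data of this epoch, with the $J$-th design point replaced by $(u,x)$.
> 2. When $(u,\mathcal A)$ arrives in epoch $j$, start from $\hat\theta_0=0$ and compute $p_1,\hat\theta_1,\dots,\hat\theta_{j-1},p_j$ as follows. Choose a distribution $p_l$ on $\mathcal A$, with mean $\bar x_l$ and $V_l=\mathbb E_{p_l}[xx^\top]+I_d/T$, such that
> $$\gamma\,\hat\theta_{l-1}^\top(x-\bar x_l)+\|x\|^2_{V_l^{-1}}\le2d\quad\text{for all }x\in\mathcal A.\tag{3}$$
> Then set $\hat\theta_l=V_l^{-1}\mathbb E_{p_l}[x\,\varphi_l(u,x)]$.
> 3. Play $x\sim p_j$.

To obtain (3), run Frank–Wolfe on the concave function $\gamma\hat\theta_{l-1}^\top\bar x_l+\ln\det V_l$. A duality gap of at most $d$ implies (3). The curvature constant is $O(T^2)$, so $O(T^2)$ steps suffice [23].

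## V. Theoretical Analysis

We first analyze Algorithm 1 on a fixed design and then bound the regret.

### A. Assumptions

In Lemmas 1–6 the design is fixed. A round is *normal* if its user is. We assume that each normal reward has mean $f_t$ given all layouts and all earlier rewards. Appendix H derives this from Assumptions 1 and 2.

Let $\hat\rho$ be defined as in (1), with $T\pi_i$ replaced by the number of rounds of user $i$ in the design. For an awake predictor, write $\delta_t=\operatorname{dist}(f_t,C_t)$.

### B. Performance Guarantee

The first two lemmas hold conditionally on the layouts.

**Lemma 1 (Confidence Intervals).** Every cell and every group satisfies $\sum_th_t\le D$. If a cell has only normal users and $N'$ active rounds, then for every $\vartheta$ with $\|\vartheta\|\le1$,
$$\mathbb E\sum_t\delta_t^2\le4\sum_t\|\theta_{u_t}-\vartheta\|^2+8N'/N.$$

*Proof:* See Appendix B.

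**Lemma 2 (Aggregation).** Let $P$ be the number of predictors. If $e$ is awake only on normal rounds, then, summing over its awake rounds,
$$\mathbb E\sum_ts_{t,e}(\hat f_t)^2\le32\ln P+4\,\mathbb E\sum_t\delta_{t,e}^2.$$

*Proof:* See Appendix C.

The next two lemmas concern one stage with $K\ge\kappa$, conditionally on its active set. A probe from $i\in\mathcal H$ *succeeds* if it records a normal landmark without having visited an anomaly. Let $\psi_i$ be the probability of this event given $\mathcal Z$.

**Lemma 3 (Landmarks).** We have $\mathbb E|\mathcal Z|\le3\nu/M$ and
$$\mathbb E\sum_{i\in\mathcal H}\nu_i(1-\psi_i)\le2g(KM+\ln n)+2+M\hat\rho\,(3+2\ln N).$$

*Proof:* See Appendix D.

A user is *clean* in a forest if its root is a landmark and its whole path to the root is normal.

**Lemma 4 (Forests).** In each forest of the stage, a user $i\in\mathcal H$ is clean with probability at least $\psi_i/(3K)$ given $\mathcal Z$. Moreover,
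$$\mathbb E\sum_{i\text{ clean}}\nu_i\|\theta_i-\theta_{\operatorname{root}(i)}\|^2\le2\lambda\mathcal E.$$

*Proof:* See Appendix E.

**Lemma 5 (Masks).** The set $\mathcal H$ is a union of at most $c+2g+2g^2$ masks, and each user lies in at most $g+1$ of them.

*Proof:* See Appendix F.

Define $\Psi=\min\{\Psi_1,\Psi_2,\Psi_3\}$, where
$$\begin{aligned}
\Psi_1&=d(\rho+\kappa k)+\kappa\lambda\mathcal E,\\
\Psi_2&=\kappa(g+1)\,(d\rho+g^2+\lambda\mathcal E),\\
\Psi_3&=d(\rho+\Phi)+\lambda\mathcal E.
\end{aligned}$$
Let $\hat\Psi$ and $\hat\Psi_l$ be the same expressions with $\hat\rho$ in place of $\rho$.

**Lemma 6 (Prediction Error).** For every design,
$$\mathbb E\sum_{t\text{ normal}}(\hat f_t-f_t)^2=\tilde O(\hat\Psi).$$

*Proof:* See Appendix G.

**Theorem 1.** Under Assumptions 1 and 2, for every graph, every set of anomalies and all $\lambda,\gamma>0$, LaFo satisfies
$$R(T)=\tilde O(dT/\gamma+\gamma\Psi).$$
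In particular, given any upper bound $\bar\Psi\ge\Psi$, the choice $\gamma=\sqrt{dT/\bar\Psi}$ yields $R(T)=\tilde O(\sqrt{dT\bar\Psi})$.

If the anomalies also have linear rewards, with arbitrary vectors in the unit ball, the bound with $\Psi_1$ holds for the regret of all users.

*Proof:* See Appendix H.

**Remark 2.** With the anomalies removed, the bound is $R_0=\sqrt{dT(d\rho+\lambda\mathcal E)}$. Up to logarithms, Theorem 1 implies the following.

| Limited | Unlimited | Regret |
|---|---|---|
| $k$ anomalies | Their edges | $\sqrt{k+1}\,R_0+dk\sqrt T$ |
| $g$ gateways | Anomalies and their edges | $(g+1)R_0+g^2\sqrt{dT}$ |
| $\Phi$ | Anomalies | $R_0+d\sqrt{\Phi T}$ |

Thus a bot network with polylogarithmically many gateways costs only a polylogarithmic factor, whatever its size, position and number of links.

**Theorem 2.** Fix any graph and any set of anomalies, and let $T\ge d^2(c+k)/4$. For every algorithm, even one told who the anomalies are, there is an instance with $\mathcal E=0$ and
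$$R(T)\ge\tfrac18d\sqrt{cT}.$$
There is also an instance with $\mathcal E=0$ and linear anomalies on which the regret of all users is at least $\frac18d\sqrt{(c+k)T}$.

*Proof:* See Appendix I.

For $\mathcal E=0$ and large $\lambda$, Theorem 1 gives $\tilde O(d\sqrt{(c+\kappa k)T})$. This matches the first lower bound when $k\le\sqrt c$. It matches the second also when $\kappa$ is polylogarithmic.

**Remark 3.** Theorem 2 of [1] states a lower bound $\Omega(d\sqrt{nT})$ even when all users share one vector. That statement cannot hold in this case, since a single linear bandit algorithm has regret $\tilde O(d\sqrt T)$ [24].

**Remark 4.** LaFo uses polynomially many real-arithmetic operations in $n,d,T$ and $\max_t|\mathcal A_t|$, with an exponent independent of $k$. Spanning trees can be drawn edge by edge from effective resistances. A probe can jump to its next new proposal, or its death, by solving one linear system. Large weights therefore do not increase the operation count.

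## VI. Conclusion

We showed that the benefit of a user network can be retained in polynomial time when anomalies rewire it. The price is controlled by the number of anomalous accounts that touch normal users, however many links they create. LaFo does not name the anomalies, and no method can do so in general: if two adjacent users disagree, either may be the anomaly.

Several questions remain open. We do not know whether the factors $\kappa$ and $g+1$ are necessary for efficient algorithms. Our regret analysis needs i.i.d. arrivals and a tuned $\gamma$. The running time is a large polynomial, and we report no experiments.

## Appendix

### A. Auxiliary Lemmas

We use three facts about the weighted random spanning tree $F$ of a finite connected multigraph [25, Chs. 4 and 10].

- **(F1) Wilson's algorithm.** The path in $F$ from a vertex to a fixed root is distributed as the loop erasure of a random walk stopped at that root.
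- **(F2) Kirchhoff's formula.** An edge belongs to $F$ with probability equal to its weight times its effective resistance. Adding vertices and edges does not increase this probability.
- **(F3) Feder–Mihail domination.** Let $F'$ be the random spanning tree of a connected subgraph. The trees can be coupled so that every edge of $F$ in that subgraph belongs to $F'$.

We also use the identity
$$\operatorname{tr}[(Q+\lambda L)^{-1}Q]=|\mathcal H|-\lambda\operatorname{tr}[L^{1/2}(Q+\lambda L)^{-1}L^{1/2}].$$
It shows that the effective dimension is increasing and concave in $Q$.

**Lemma 7.** Run the walk on an induced subgraph of the normal graph, and stop it on reaching a set $\mathcal Y$. Let $\sigma(i)$ be the vertex where the walk from $i$ stops or dies. Then
$$\sum_iq_i\,\mathbb E\|\theta_i-\theta_{\sigma(i)}\|^2\le2\mathcal E.$$

*Proof:* Fix a coordinate $a_i$ of $\theta_i$, and let $\mathcal D(a)=\sum_{\{i,j\}}w_{ij}(a_i-a_j)^2$ on the subgraph. Let $b_i$ and $v_i$ be the mean and variance of $a_{\sigma(i)}$. Put $B=\sum_iq_i(a_i-b_i)^2$.

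On $\mathcal Y$ we have $b=a$. Elsewhere, $\sum_jw_{ij}(b_i-b_j)+q_i(b_i-a_i)=0$. Hence $b$ minimizes $\mathcal D(b)+\sum_iq_i(a_i-b_i)^2$ subject to $b=a$ on $\mathcal Y$. In particular, $\mathcal D(b)+B\le\mathcal D(a)$.

For $i\notin\mathcal Y$, the law of total variance gives
$$\Big(q_i+\sum_jw_{ij}\Big)v_i=\sum_jw_{ij}\big[v_j+(b_j-b_i)^2\big]+q_i(a_i-b_i)^2.$$
Sum over $i\notin\mathcal Y$, using that $v\ge0$ everywhere and $v=0$ on $\mathcal Y$. This gives $\sum_iq_iv_i\le2\mathcal D(b)+B$. The total squared error is therefore $\sum_iq_iv_i+B\le2\mathcal D(a)$. Summing over coordinates completes the proof. ∎

**Lemma 8.** Let $\mathcal V$ be the set of vertices occupied by the walk on the normal graph before it dies. For every active set,
$$\sum_{i\in\mathcal H}\mu_i\,\mathbb E_i\min\{1,M/\mu(\mathcal V)\}\le2+M\hat\rho\,(3+2\ln N).$$

*Proof:* Run the walk in continuous time, with jump rates $w_{ij}/q_i$ and an independent lifetime $\zeta\sim\operatorname{Exp}(1)$. The measure $\mu$ is stationary for the chain without killing. Let $a_l\ge0$ be the eigenvalues of $\operatorname{diag}(q)^{-1}L$. By monotonicity, $\sum_l(1+a_l)^{-1}\le\hat\rho$.

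Condition on $\zeta$, and let $\tau_v$ be the time spent at $v$. Cauchy–Schwarz gives $\zeta^2\le\mu(\mathcal V)\sum_v\tau_v^2/\mu_v$. By stationarity,
$$\sum_i\mu_i\mathbb E_i\sum_v\frac{\tau_v^2}{\mu_v}=2\iint_{0<s<s'<\zeta}\sum_le^{-a_l(s'-s)}\,ds\,ds'\le\sum_l\min\{\zeta^2,2\zeta/a_l\}.$$
Consequently,
$$\sum_i\mu_i\mathbb E_i\Big[\frac1{\mu(\mathcal V)}\Bigm|\zeta\Big]\le\sum_l\min\Big\{1,\frac2{\zeta a_l}\Big\}\le\Big(1+\frac2\zeta\Big)\hat\rho.$$
The event $\zeta<1/N$ contributes at most $(N+1)/N\le2$ to the sum in the lemma. On its complement, use $\mathbb E[\zeta^{-1};\zeta\ge1/N]\le1+\ln N$. ∎

### B. Proof of Lemma 1

Index the rounds of the cell or group consecutively. We have
$$h_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}},$$
so the leverages sum to at most $D$.

Write $f_t=x_t^\top\vartheta+z_t$ and $r_t=f_t+\eta_t$. By (2),
$$f_t-y_t=\big[x_t^\top A_t^{-1}\vartheta+h_tx_t^\top\vartheta\big]+\tilde z_t-\xi_t,$$
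where
$$\tilde z_t=z_t-x_t^\top A_t^{-1}\sum_{s<t}x_sz_s,\qquad \xi_t=x_t^\top A_t^{-1}\sum_{s<t}x_s\eta_s.$$
The bracket has absolute value at most $2\sqrt{h_t}$. Clipping does not increase the distance to $f_t$, so
$$\delta_t\le|\tilde z_t|+\big(|\xi_t|-\sqrt{2h_t\ln N}\big)_+.$$

Let $z_t'=z_t-x_t^\top A_{t-1}^{-1}\sum_{s<t}x_sz_s$. Since $A_t^{-1}x_t=(1-h_t)A_{t-1}^{-1}x_t$, we have $\tilde z_t=(1-h_t)z_t'+h_tz_t$. The recursive least-squares identity states that
$$\sum_t(1-h_t)z_t'^2=\min_\theta\Big\{\|\theta\|^2+\sum_t(z_t-x_t^\top\theta)^2\Big\}\le\sum_tz_t^2.$$
By convexity, $\sum_t\tilde z_t^2\le2\sum_tz_t^2$. Also $|z_t|\le\|\theta_{u_t}-\vartheta\|$.

The coefficients in $\xi_t$ are fixed, and their squares sum to at most $h_t\le1$. The Azuma–Hoeffding inequality gives $\mathbb P(|\xi_t|>a\sqrt{h_t})\le2e^{-a^2/2}$. Integration yields $\mathbb E(|\xi_t|-\sqrt{2h_t\ln N})_+^2\le4/N$. The claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

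### C. Proof of Lemma 2

Write $s_t=s_{t,e}(\hat f_t)$. Every update factor lies in $[\frac12,\frac32]$, and the choice of $\hat f_t$ preserves the total wealth. Hence $W_e\le P$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we get
$$\sum_t\big[s_t(r_t-\hat f_t)-s_t^2/2\big]\le8\ln P.$$
In expectation, $r_t$ may be replaced by $f_t$. By the definition of $s_t$,
$$s_t(f_t-\hat f_t)\ge s_t^2-|s_t|\delta_t\ge\tfrac34s_t^2-\delta_t^2.$$
Rearranging proves the lemma. ∎

### D. Proof of Lemma 3

Put $\alpha_v=(\mu_v+\nu p_v)/M$. Then $\sum_v\alpha_v=(2\nu+1)/M$, which bounds $\mathbb E|\mathcal Z|$.

*Visits.* Condition on the scores before one repetition of step (a). Say that $v$ is *examined* if it is the starting point or is ever proposed. This event is independent of whether $v$ is a landmark. An examined vertex is recorded if it is a landmark and visited otherwise. Therefore
$$\mathbb P(v\text{ recorded})=(e^{\alpha_v}-1)\,\mathbb P(v\text{ visited})\ge\frac{\nu p_v}{M}\,\mathbb P(v\text{ visited}).$$
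At most $K$ vertices are recorded, so the visited set has expected $p$-mass at most $KM/\nu$.

Each repetition multiplies the total score by one plus this mass. If $X_v$ probes visit $v$, its final score is $2^{X_v}$. Comparing it with the total score gives $\mathbb EX_v\le(\ln n+KM)/\ln2$. Because $\mathcal Z$ comes from a uniform repetition,
$$\mathbb E\sum_i\nu_i\,\mathbb P_i(\text{probe visits }v\mid\mathcal Z)=\mathbb EX_v\le2(KM+\ln n).\tag{4}$$

*Failures.* Start a probe at $i\in\mathcal H$. Until it succeeds or visits an anomaly, it stays in one component of the normal graph. During that time it records at most $\kappa-1<K$ landmarks. It can therefore fail in only two ways.

First, it may visit an anomaly. The first anomaly visited is a gateway, so (4) bounds this contribution by $2g(KM+\ln n)$.

Second, it may die earlier. Couple it with the walk on the normal graph by using the same proposals. The two agree until death, so the range $\mathcal V$ of that walk misses $\mathcal Z$. The walk is independent of $\mathcal Z$, and $\alpha_v\ge\mu_v/M$ in every repetition. Hence
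$$\mathbb P(\mathcal V\cap\mathcal Z=\emptyset\mid\mathcal V)\le e^{-\mu(\mathcal V)/M}\le\min\{1,M/\mu(\mathcal V)\}.$$
Lemma 8 and $\nu_i\le\mu_i$ bound this contribution. ∎

### E. Proof of Lemma 4

By (F1), the path from a retained user $i$ is the loop erasure of a walk that refuses moves to $\mathcal Z\setminus\mathcal Y$ and stops at $\mathcal Y$ or at death. Couple this walk with a probe from $i$. The probe is independent of $\mathcal Y$.

Suppose that the probe succeeds at the landmark $v$. It has recorded at most $K-1$ other landmarks before. With probability at least
$$\tfrac1K(1-\tfrac1K)^{K-1}\ge\tfrac1{3K},$$
the set $\mathcal Y$ contains $v$ and none of those. The walk then reaches $v$ through normal users only, so $i$ is clean. This includes the case $v=i$.

For the second claim, fix $\mathcal Z$ and $\mathcal Y$. Let $F'$ be the forest defined in the same way after deleting all anomalies. Its graph, including the ground, is a connected subgraph of the graph defining $F$. By (F3), each normal path from $i$ to a landmark is at least as likely to be in $F'$ as in $F$. Distinct such paths are disjoint events. Summing over them and using (F1),
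$$\mathbb P(i\text{ is clean with root }v)\le\mathbb P(\sigma(i)=v),$$
with $\sigma$ as in Lemma 7. That lemma and $\nu_i\le\lambda q_i$ complete the proof. ∎

### F. Proof of Lemma 5

A connected set without gateways is entirely normal or entirely anomalous. Remove the gateways from the depth-first-search forest, and call the remaining components *pieces*.

A piece with $j\ge1$ gateway children is a subtree with $j$ subtrees removed. It is thus a union of at most $j+1\le2j$ preorder intervals. The normal pieces of this type need at most $2g$ masks. All other pieces are complete subtrees. Those that are whole components of the normal graph need at most $c$ masks.

Each remaining normal piece has a normal neighbor outside itself. In a depth-first-search forest, that neighbor must be an ancestor of the piece. So the piece hangs from a gateway $v$ and has an edge to a normal ancestor of $v$.

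The normal ancestors of $v$ form at most $g$ maximal segments. The children of $v$ with gateway-free subtrees form maximal runs. Over all gateways $v$ there are at most $2g$ runs, since every child that interrupts a run can be charged to a distinct topmost gateway in its subtree.

Take the mask of the second kind for each run and each normal segment above its gateway. Each subtree in such a mask is gateway-free and has a normal neighbor, so it is normal. These at most $2g^2$ masks cover the remaining pieces, each at most $g$ times. ∎

### G. Proof of Lemma 6

For each of the three bounds, we choose a set of *trusted* predictors, determined by the layouts and awake only on normal rounds. Let $h_t^*$ be the smallest leverage among the trusted predictors awake at $t$, or $1$ if there is none. Every awake predictor satisfies
$$|\hat f_t-f_t|\le|s_{t,e}(\hat f_t)|+2\beta\sqrt{h_{t,e}}+\delta_{t,e}.$$
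Since $\ln P=O(\log(nN))$, Lemma 2 gives
$$\mathbb E\sum_{t\text{ normal}}(\hat f_t-f_t)^2\le\tilde O(1)\;\mathbb E\Big[\#\text{trusted}+\sum_{e\text{ trusted}}\sum_t\delta_{t,e}^2+\sum_{t\text{ normal}}h_t^*\Big].\tag{5}$$

**The bound $\hat\Psi_1$.** Use the value of $K$ in $[\kappa,2\kappa)$, which produces $\tilde O(\kappa)$ layouts. In each, the clean users are what remains after removing the subtrees of all anomalies. They form at most $k+1$ intervals. Partition these into $\tilde O(k+1)$ dyadic intervals, and trust the corresponding predictors with the full mask.

There are $\tilde O(\kappa(k+1))$ trusted predictors. Within a layout, their cells are disjoint. Apply Lemma 1 to each cell, with $\vartheta$ the vector of its root, and then apply Lemma 4. The second term of (5) is $\tilde O(\kappa(\lambda\mathcal E+1))$.

For the third term, fix $\epsilon$. By Lemma 3, a stage creates at most $3m\nu/M$ groups in expectation. Each group has at most $D/\epsilon$ rounds of leverage above $\epsilon$. Step (c) therefore keeps at most $\nu/2$ rounds in expectation, and at most one round in expectation survives all stages.

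Consider a normal round $t$ that retires in some stage. Suppose that its user is clean in a forest of that stage, and that its trusted cell there is a whole group. Then $h_t^*\le\epsilon$, because $t$ retired. So $h_t^*>\epsilon$ leaves two possibilities.

1. *The user is clean in no forest of the stage.* If $\psi_{u_t}\ge\frac12$, Lemma 4 bounds the probability of this by $e^{-m/6}\le1/N$. The active normal rounds with $\psi_{u_t}<\frac12$ number at most $2\sum_i\nu_i(1-\psi_i)$. By Lemma 3, the expected count is $\tilde O(d(\hat\rho+\kappa g)/\epsilon)$.
2. *The round has leverage above $\epsilon$ in a trusted cell that is a proper part of a group.* An interval has at most two such cells, and each contains at most $D/\epsilon$ such rounds. The count is $\tilde O(d\kappa(k+1)/\epsilon)$.

Summing over the stages,
$$\mathbb E\,\#\{t\text{ normal}:h_t^*>\epsilon\}=\tilde O\big(d(\hat\rho+\kappa(k+1))/\epsilon\big).\tag{6}$$
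Now $h_t^*\le1/N+\sum_\epsilon2\epsilon\,\mathbb 1\{h_t^*>\epsilon\}$. The third term of (5) is thus $\tilde O(d(\hat\rho+\kappa(k+1)))$. Since $\kappa(k+1)\le2\kappa k+\hat\rho$, the total is $\tilde O(\hat\Psi_1)$.

**The bound $\hat\Psi_2$.** In the same layouts, remove only the subtrees of gateways. Partition what remains into $\tilde O(g+1)$ dyadic intervals. Trust each of these intervals combined with each mask from Lemma 5. These predictors are awake only on normal rounds.

A remaining user has a gateway-free path to its root, so the user is normal exactly when the root is. Hence the remaining normal users are precisely the clean users, and a cell containing one of them is entirely clean.

There are $\tilde O(\kappa(g+1)(c+g^2))$ trusted predictors. In each layout, a round is counted at most $g+1$ times. The second term of (5) is therefore $\tilde O(\kappa(g+1)(\lambda\mathcal E+1))$. The masks cover $\mathcal H$ and do not affect leverages, so (6) holds with $g$ in place of $k$. Since $1\le c\le\hat\rho$, the total is $\tilde O(\hat\Psi_2)$.

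**The bound $\hat\Psi_3$.** Let $F$ be the forest of the base layout. Couple it by (F3) with the corresponding forest $F'$ of the normal graph. Let $X$ count the attack edges in $F$, and let $X'$ count the roots of $F'$. By (F2), $\mathbb EX\le\Phi$ and $\mathbb EX'=\hat\rho$.

Consider the components of $F$ restricted to $\mathcal H$. The top vertex of each is a root of $F'$ or hangs from an attack edge. Each component is a subtree from which subtrees hanging by attack edges have been removed. The components thus split into at most $X'+2X$ intervals. Partition these into dyadic intervals, and trust those with the full mask.

Each trusted interval lies in one tree of $F'$. Apply Lemma 1 with the vector of that tree's root, and then Lemma 7 with $\mathcal Y=\emptyset$. The second term of (5) is $O(\lambda\mathcal E+1)$. Each interval has total leverage at most $D$, so the other terms are $\tilde O(d(\hat\rho+\Phi))$. ∎

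### H. Proof of Theorem 1

*Estimation.* Condition on the history before epoch $j$. The policy is fixed during the epoch, so its design points are i.i.d. Later design points and the fresh seed are independent of the data so far. The assumption of Section V-A therefore holds given the design.

The $J$-th design point is independent of the other points and of the earlier rewards. Replacing it by a fresh copy leaves their joint law unchanged. Let $(u,\mathcal A)$ be a fresh arrival and let $x\sim p_j$. Lemma 6 gives
$$N_j\,\mathbb E\big[\mathbb 1\{u\in\mathcal H\}(\varphi_j(u,x)-x^\top\theta_u)^2\big]=\tilde O(\mathbb E\hat\Psi)=\tilde O(\Psi).\tag{7}$$
The last step uses $\mathbb E\hat\rho\le\rho$, which follows from concavity and monotonicity.

*Regret of one arrival.* Fix $(u,\mathcal A)$ with $u\in\mathcal H$. Let $\Delta(x)$ be the gap of arm $x$, and put
$$\bar\Delta_j=\mathbb E_{p_j}\Delta(x),\qquad e_j=\|\hat\theta_j-\theta_u\|_{V_j}^2.$$
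The definition of $\hat\theta_j$ and Cauchy–Schwarz give
$$e_j\le2\,\mathbb E_{p_j}(\varphi_j(u,x)-x^\top\theta_u)^2+2/T.\tag{8}$$

Set $b_1=2d/\gamma$ and $b_{j+1}=2d/\gamma+b_j/4+4\gamma e_j$. We claim that, for all $x\in\mathcal A$,
$$\gamma^{-1}\|x\|_{V_j^{-1}}^2\le2\Delta(x)+b_j.$$
For $j=1$ this follows from (3). If it holds for $j$, then
$$|(\hat\theta_j-\theta_u)^\top x|\le\frac{\|x\|^2_{V_j^{-1}}}{8\gamma}+2\gamma e_j\le\frac{\Delta(x)}4+\frac{b_j}8+2\gamma e_j.$$
Insert this bound, and its average over $p_{j+1}$, into (3). Since $\theta_u^\top(x-\bar x_{j+1})=\bar\Delta_{j+1}-\Delta(x)$, we obtain
$$\tfrac34\bar\Delta_{j+1}+\gamma^{-1}\|x\|^2_{V_{j+1}^{-1}}\le\tfrac54\Delta(x)+b_{j+1}.$$
This proves the claim for $j+1$. Taking $x$ optimal also gives $\bar\Delta_{j+1}\le\frac43b_{j+1}$.

*Summation.* Let $B_j=N_j\,\mathbb E[\mathbb 1\{u\in\mathcal H\}b_j]$. By (7) and (8),
$$B_{j+1}\le2dN_{j+1}/\gamma+B_j/2+\tilde O(\gamma\Psi).$$
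There are $O(\log T)$ epochs, of total length $O(T)$. The first costs at most 4. Hence
$$R(T)\le4+\tfrac43\sum_jB_j=\tilde O(dT/\gamma+\gamma\Psi).$$

Finally, suppose that the anomalies have linear rewards. Then Lemmas 1 and 2 apply to their rounds as well. In the proof for $\hat\Psi_1$, also trust their $k$ singleton intervals in the base layout. This extends (5) to all rounds at an extra cost of $\tilde O(dk)$. The argument above then applies to all users. ∎

### I. Proof of Theorem 2

We use the standard hypercube argument, as in [24]. Take the $c$ normal components as classes. For the second claim, add each anomaly as a class of its own. Let $C$ be the number of classes, and let each arrive with probability $1/C$.

The arms are $\{\pm1/\sqrt d\}^d$ and the rewards are $\pm1$. Each class has an independent uniform vector in $\{\pm a\}^d$, where $a^2=dC/(16T)$. Then $\mathcal E=0$, and all mean rewards lie in $[-\frac12,\frac12]$.

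Flipping one coordinate of one class changes its mean rewards by $2a/\sqrt d$. Bounding relative entropy by the $\chi^2$ divergence, the relative entropy between the two histories is at most
$$\frac TC\cdot\frac43\cdot\frac{4a^2}d=\frac13.$$
By Pinsker's inequality, their total variation distance is below $\frac12$. In every round, each coordinate of the chosen arm thus has the wrong sign with probability at least $\frac14$. A wrong sign costs $2a/\sqrt d$. The average regret is at least $Ta\sqrt d/2=\frac18d\sqrt{CT}$. ∎
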